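# Short Proofs of Tight Bounds on Pattern Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Das, Jafarpour, Orlitsky, and Suresh showed that the worst-case redundancy of length-$n$ patterns of i.i.d. sources is at most $n^{1/3}(\log n)^4$, and hence is $\tilde\Theta(n^{1/3})$. We prove their bound in about half a page: hash the alphabet to $n^2$ symbols, round the log-probabilities at random, and apply Jensen's inequality. A second, independent argument treats the Shtarkov sum as the trace of a matrix. It removes the logarithmic factor and shows that the redundancy is $\Theta(n^{1/3})$.**

## I. Introduction

A code designed for a distribution $Q$ spends about $\log\frac1{Q(x)}$ bits on an outcome $x$. If the source is $P$, this is $\log\frac{P(x)}{Q(x)}$ bits more than a code designed for $P$ would spend. When we know only that the source lies in a class $\mathcal P$, the unavoidable excess is measured by the *expected* and *worst-case redundancies*

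$$\overline R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\mathbb E_P\log\frac{P(X)}{Q(X)},\qquad \hat R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\sup_x\log\frac{P(x)}{Q(x)}.$$

Clearly $\overline R\le\hat R$. Throughout, $\log$ is the binary logarithm and $\ln$ the natural one.

For i.i.d. sequences, both quantities grow without bound with the alphabet size. Orlitsky, Santhanam, and Zhang [1] showed that this does not happen if one encodes only the *pattern*, in which the symbols are renamed $1,2,\ldots$ as they first occur. For instance, *banana* has pattern $123232$.

Write $\mathcal I^n_\psi$ for the class of distributions that discrete i.i.d. sources, over all alphabets, induce on patterns of length $n$. The first bounds [1, 2] were

$$\left(\tfrac32\log e-o(1)\right)n^{1/3}\le\hat R(\mathcal I^n_\psi)\le O(n^{1/2}).\tag{1}$$

Acharya, Das, and Orlitsky [3] found the correct exponent in the expected case: for large $n$,

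$$0.3\,n^{1/3}\le\overline R(\mathcal I^n_\psi)\le n^{1/3}(\log n)^2.$$

Acharya, Das, Jafarpour, Orlitsky, and Suresh [4] did so in the worst case. They proved that for large $n$,

$$\hat R(\mathcal I^n_\psi)\le n^{1/3}(\log n)^4.\tag{2}$$

Thus $\hat R(\mathcal I^n_\psi)=\tilde\Theta(n^{1/3})$, where the tilde hides powers of $\log n$. They also announced the bound $\overline R(\mathcal I^n_\psi)\le n^{1/3}(\log n)^{4/3}$. Later, Tang [5] used covering numbers in Kullback–Leibler divergence to obtain

$$\hat R(\mathcal I^n_\psi)=O\big(n^{1/3}(\log n)^{4/3}\big).$$

## II. Results

Our main purpose is a simple proof of (2). We show that for all $n\ge2$,

$$\hat R(\mathcal I^n_\psi)\le10\,n^{1/3}(\log n)^{4/3},\tag{3}$$

and deduce (2) for every $n$.

The order of (3) is that of [5], so the contribution here is the proof. The argument in [4] uses Poisson sampling, three ranges of probabilities, tail bounds, and an extremal estimate for a sum over permutations. A divergence covering, as in [5], must first be built and then converted into a bound for each individual pattern. We need none of these steps, because random rounding directly gives an inequality that holds for every sequence.

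With a different and slightly longer argument, we also show that for all $n\ge1$,

$$\hat R(\mathcal I^n_\psi)\le170\,n^{1/3}.\tag{4}$$

To our knowledge, (4) is new. For large $n$ it implies the expected-case bound announced in [4]. Together with the lower bounds above, it shows that both redundancies are $\Theta(n^{1/3})$. The constants are not optimized.

Several ingredients come from earlier work. Geometric quantization of probabilities appears in Shamir's codes for monotone sources [6], in [4], and in work on profile maximum likelihood [7, 8]. Random hashing [9] and randomized rounding [10] are standard. The proof of (4) takes Poisson sampling and binning from [3, 4], and its polynomial approximation within bins is akin to local moment matching [11]. Expanding a product of linear forms in a small basis is Barvinok's device for low-rank permanents [12]. Such permanents were applied to profiles in [13].

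Section III fixes notation, and Section IV contains the whole proof of (2) and (3). Section V, which is independent of Section IV, proves (4). For completeness, Section VI derives the known lower bound in (1).

## III. Preliminaries

### A. Worst-Case Redundancy

For a class on a finite set, Shtarkov's formula [14] states that

$$\hat R(\mathcal P)=\log\sum_x\sup_{P\in\mathcal P}P(x).$$

The optimal $Q(x)$ is proportional to $\sup_PP(x)$.

### B. Patterns and Profiles

For a source $P$ and a sequence $\bar x=x_1\cdots x_n$, let $P(\bar x)=\prod_iP(x_i)$. Let $P(\psi)$ be the sum of $P(\bar x)$ over the sequences with pattern $\psi$. Relabeling the alphabet does not change $P(\psi)$.

The *profile* of a sequence is the multiset of its nonzero symbol counts, so *banana* has profile $\{1,2,3\}$. Let $\Phi_n$ be the set of profiles of length-$n$ sequences, and let $P(\varphi)$ be the probability of the profile $\varphi$. Patterns that share a profile are equally likely under every source. Hence $\hat R(\mathcal I^n_\psi)=\log S_n$, where

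$$S_n=\sum_\psi\sup_PP(\psi)=\sum_{\varphi\in\Phi_n}\sup_PP(\varphi).$$

In particular, $S_n\le|\Phi_n|\le2^{n-1}$. Every discrete source is a limit in total variation of finitely supported ones, so we restrict the suprema to finitely supported sources.

## IV. Proof

### A. Overview

We compare every source with a short list of sources whose probabilities lie, up to normalization, on a geometric grid of ratio $e^\epsilon$. Rounding to the nearest grid point can change the log-probability of a sequence by order $n\epsilon$. We instead round at random, without bias on the logarithmic scale. The first-order error then cancels for every sequence, leaving a loss of order $n\epsilon^2$. The list has size $\exp(\tilde O(1/\epsilon))$, and the two costs balance near $\epsilon=n^{-1/3}$.

### B. Details

Let $n\ge2$, $k=n^2$, and $[k]=\{1,\ldots,k\}$. We first reduce the alphabet to $[k]$.

**Lemma 1** (Hashing)**.** *For every source $P$ and length-$n$ pattern $\psi$, some source $P'$ on $[k]$ satisfies $P(\psi)\le2P'(\psi)$.*

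*Proof:* Map the symbols independently and uniformly into $[k]$, and let $P'$ be the image of $P$. A fixed sequence keeps its pattern unless two of its distinct symbols collide. This has probability at most $\binom n2/k\le\frac12$. Hence $\mathbb E\,P'(\psi)\ge P(\psi)/2$. ∎

Fix an integer $L\ge1$ and put $\epsilon=(3\ln n)/L$. The *grid* consists of the $L+1$ numbers

$$1,\ e^{-\epsilon},\ e^{-2\epsilon},\ \ldots,\ e^{-L\epsilon}=n^{-3}.$$

A *grid source* is a distribution on $[k]$ proportional to a vector of grid points. Up to relabeling, it is determined by the number of times each of the first $L$ grid points occurs. Hence a list $\mathcal Q$ of at most $(k+1)^L$ sources contains a relabeling of every grid source.

The following theorem is proved in Section IV-C.

**Theorem 2** (Rounding)**.** *For every source $P$ on $[k]$, there is a random grid source $Q$ such that for all $\bar x\in[k]^n$,*

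$$P(\bar x)\le e^{1+n\epsilon^2/8}\;\mathbb E\,Q(\bar x).$$

Sum this inequality over the sequences with pattern $\psi$, and bound the expectation by a sum over $\mathcal Q$. With Lemma 1, we obtain

$$\sup_PP(\psi)\le2e^{1+n\epsilon^2/8}\sum_{Q\in\mathcal Q}Q(\psi).$$

Summing over $\psi$ gives $S_n\le2e^{1+n\epsilon^2/8}|\mathcal Q|$. Therefore

$$\ln S_n\le\ln(2e)+\frac{9n(\ln n)^2}{8L^2}+L\ln(n^2+1).$$

Take $L=\lceil(n\ln n)^{1/3}\rceil\le2(n\ln n)^{1/3}$. For $n\ge2$, the three terms are at most $\frac94$, $\frac98$, and $6$ times $n^{1/3}(\ln n)^{4/3}$, respectively. Converting to bits gives (3).

For $n\ge8$ we have $(\log n)^{8/3}>10$, so (3) implies (2). For $n\le7$, (2) follows from $\log S_n\le n-1\le(\log n)^4$.

### C. Proof of Theorem 2

Let $p_x=\max\{P(x),n^{-3}\}$, so that $\sum_xp_x\le1+1/n$. Round each $p_x$ at random to one of the two consecutive grid points that enclose it. Choose the rounding probabilities so that the result $W_x$ satisfies

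$$\mathbb E\ln W_x=\ln p_x.$$

Put $W=\sum_xW_x$ and $Q(x)=W_x/W$.

Hoeffding's lemma [15] states that $\mathbb Ee^Z\le e^{\epsilon^2/8}$ whenever $Z$ has mean zero and lies in an interval of length $\epsilon$. Applied to $Z=\ln(W_x/p_x)$, it gives $\mathbb EW\le(1+1/n)e^{\epsilon^2/8}$. By Jensen's inequality, for every symbol $x$,

$$\mathbb E\ln Q(x)\ge\ln p_x-\ln\mathbb EW\ge\ln p_x-\frac1n-\frac{\epsilon^2}8.$$

By Jensen's inequality again,

$$\mathbb E\,Q(\bar x)\ge\exp\Big(\sum_{i=1}^n\mathbb E\ln Q(x_i)\Big)\ge e^{-1-n\epsilon^2/8}P(\bar x).\qquad∎$$

This completes the proof of (2) and (3).

## V. Removing the Logarithm

### A. Overview

Choose a source $P_\varphi$ for each $\varphi\in\Phi_n$. Then $\sum_\varphi P_\varphi(\varphi)$ is the trace of the matrix with entries $P_\varphi(\varphi')$, and $S_n$ is the supremum of these traces.

**Lemma 3** (Trace and rank)**.** *If a nonnegative square matrix $A$ has row sums at most $M$, then $\operatorname{tr}A\le M\cdot\operatorname{rank}A$.*

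*Proof:* Counted with multiplicity, $A$ has at most $\operatorname{rank}A$ nonzero eigenvalues. Each has modulus at most $M$. ∎

We increase the entries of the matrix so that its rank drops to $e^{O(n^{1/3})}$ while its row sums stay within $e^{O(n^{1/3})}$. A rank bound allows linear combinations with signed coefficients. We can therefore replace random rounding by a more accurate Taylor expansion.

### B. Details

Let $z_1,z_2,\ldots$ be commuting variables and let $z_0=1$. A *form* is a sum $\sum_{\mu\ge0}c_\mu z_\mu$ with absolutely summable real coefficients. The *mass* of a form, or of a finite product of forms, is the sum of its coefficients. Mass is multiplicative. Inequalities, absolute values, derivatives, and integrals of forms are taken coefficientwise.

Put

$$\mathrm{poi}(\lambda,\mu)=\frac{e^{-\lambda}\lambda^\mu}{\mu!},\qquad F_\lambda=\sum_{\mu\ge0}\mathrm{poi}(\lambda,\mu)\,z_\mu.$$

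If the counts $\mu_x$ sum to $n$, then

$$\prod_x\mathrm{poi}(nP(x),\mu_x)=\mathrm{poi}(n,n)\cdot n!\prod_x\frac{P(x)^{\mu_x}}{\mu_x!}.\tag{5}$$

Let $[\varphi]$ denote extraction of the coefficient of $\prod_{\mu\in\varphi}z_\mu$. Summing (5) over the counts with profile $\varphi\in\Phi_n$ gives

$$\mathrm{poi}(n,n)\,P(\varphi)=[\varphi]\prod_xF_{nP(x)}.\tag{6}$$

The next theorem, proved in Section V-C, bounds each factor by a form from a space of dimension at most four.

**Theorem 4.** *Let $0<\delta\le1$. There are a form $U$ with no constant term, and forms $V_{j,r}$ for $j\ge1$ and $0\le r\le3$, with the following property. For each $\lambda\ge0$, some form $G_\lambda\ge F_\lambda$ of mass at most $\exp(15^4\delta\lambda)$ is a linear combination of*

- *$1$ and $U$, if $\lambda<\delta$;*
- *$V_{j,0},\ldots,V_{j,3}$, if $\delta j^4\le\lambda<\delta(j+1)^4$.*

Set $K=5n^{1/3}$ and $\delta=n/K^5$. Define a matrix indexed by $\Phi_n$ by

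$$A(\varphi,\varphi')=[\varphi']\prod_xG_{nP_\varphi(x)}.$$

It is nonnegative, and its row sums are at most $\exp(15^4\delta n)=\exp(16.2\,n^{1/3})$. By (6),

$$\operatorname{tr}A\ge\mathrm{poi}(n,n)\sum_\varphi P_\varphi(\varphi).$$

To bound the rank, expand the product that defines a row. The numbers $nP_\varphi(x)$ sum to $n$, so this product is a linear combination of the expressions

$$U^m\prod_{j,r}V_{j,r}^{m_{j,r}}\qquad\text{with}\qquad\sum_{j,r}j^4m_{j,r}\le n/\delta=K^5.$$

These expressions do not depend on the row. Those with $m>n$ contribute nothing to $A$, since all their monomials have degree greater than $n$. Hence $\operatorname{rank}A\le(n+1)T$, where $T$ is the number of nonnegative integer arrays $(m_{j,r})$ satisfying the displayed constraint.

We estimate $T$ by the usual generating-function bound for partitions. Give every finitely supported array the weight $\exp(K-K^{-4}\sum j^4m_{j,r})$. Each array counted by $T$ has weight at least $1$, so

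$$T\le e^K\prod_{j\ge1}\big(1-e^{-(j/K)^4}\big)^{-4}\le e^K\prod_{j\ge1}\big(1+(K/j)^4\big)^4.$$

Comparison with an integral gives

$$\ln T\le K+4K\int_0^\infty\ln(1+t^{-4})\,dt=(1+4\sqrt2\,\pi)K<95\,n^{1/3}.$$

Stirling's formula gives $\mathrm{poi}(n,n)\ge1/(e\sqrt n)$. Apply Lemma 3 and take the supremum over the sources $P_\varphi$:

$$\ln S_n\le16.2\,n^{1/3}+95\,n^{1/3}+\ln\big(e\sqrt n\,(n+1)\big)\le116\,n^{1/3}.$$

Since $116\log e<170$, this proves (4).

### C. Proof of Theorem 4

For $\lambda<\delta$, take

$$U=\sum_{\mu\ge1}\frac{\delta^{\mu-1}}{\mu!}z_\mu,\qquad G_\lambda=e^{-\lambda}(1+\lambda U)\ge F_\lambda.$$

The mass of $U$ is $(e^\delta-1)/\delta\le1+\delta$, so the mass of $G_\lambda$ is at most $e^{\delta\lambda}$.

For larger $\lambda$ we use the derivatives $F_s^{(r)}$ of $F_s$ with respect to $s>0$. Since $F_s$ always has mass $1$, they have mass $0$ for $r\ge1$. Summing the exponential series gives the classical Poisson–Charlier identity

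$$\sum_\mu\frac{\mathrm{poi}(u,\mu)\,\mathrm{poi}(v,\mu)}{\mathrm{poi}(s,\mu)}=e^{(u-s)(v-s)/s}.$$

The series converges locally uniformly for complex $u,v$, so it may be differentiated term by term. Taking four derivatives in each variable at $u=v=s$ yields

$$\sum_\mu\frac{(\partial_s^4\,\mathrm{poi}(s,\mu))^2}{\mathrm{poi}(s,\mu)}=\frac{24}{s^4}.$$

By the Cauchy–Schwarz inequality, $|F_s^{(4)}|$ has mass at most $\sqrt{24}/s^2$.

Now let $a=\delta j^4$ and $\Delta=\delta(j+1)^4-a\le15\delta j^3$. For $a\le\lambda<a+\Delta$, Taylor's formula with integral remainder gives

$$F_\lambda\le G_\lambda\stackrel{\rm def}{=}\sum_{r=0}^3\frac{(\lambda-a)^r}{r!}F_a^{(r)}+E_j,\qquad E_j\stackrel{\rm def}{=}\frac{\Delta^3}6\int_a^{a+\Delta}|F_s^{(4)}|\,ds.$$

Take $V_{j,0}=F_a+E_j$ and $V_{j,r}=F_a^{(r)}$ for $r=1,2,3$. The mass of $G_\lambda$ is $1$ plus the mass of $E_j$, and so is at most

$$1+\frac{\Delta^4}{a^2}\le1+15^4\delta^2j^4\le\exp(15^4\delta\lambda).\qquad∎$$

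## VI. Lower Bound

The lower bound in (1) is due to [1, 2]. As in those papers, we evaluate each profile under its empirical distribution.

A profile arises from at most $(2m)!$ count vectors $(\mu_1,\ldots,\mu_{2m})$ with sum $n$. By (5), the source $(\mu_i/n)_i$ produces such a vector with probability at least $\prod_i\mathrm{poi}(\mu_i,\mu_i)$, where $\mathrm{poi}(0,0)=1$.

Robbins [16] showed that $\mu!=\sqrt{2\pi\mu}\,(\mu/e)^\mu e^{\theta_\mu}$ for $\mu\ge1$, with $\frac1{12\mu+1}<\theta_\mu<\frac1{12\mu}$. Hence

$$\mathrm{poi}(\mu,\mu)=\frac{e^{\theta_\mu-\theta_{2\mu}}}{\sqrt2}\binom{2\mu}\mu4^{-\mu}\ge\frac1{\sqrt2}\binom{2\mu}\mu4^{-\mu}.$$

The resulting inequality also holds for $\mu=0$. Since $\sum_\mu\binom{2\mu}\mu4^{-\mu}t^\mu=(1-t)^{-1/2}$, summing over the count vectors gives

$$S_n\ge\frac{1}{2^m(2m)!}\binom{n+m-1}{m-1}\ge\frac{n^{m-1}}{2^m\,m!\,(2m)!}.$$

For $m=\lceil n^{1/3}/2\rceil$, Stirling's formula yields

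$$\ln S_n\ge m\ln\frac n{8m^3}+3m-O(\ln n)=\frac32n^{1/3}-O(\ln n).$$

This is the lower bound in (1). With (2) it gives $\hat R(\mathcal I^n_\psi)=\tilde\Theta(n^{1/3})$, and with (4) it gives $\hat R(\mathcal I^n_\psi)=\Theta(n^{1/3})$.
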